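# Minimax Regret for Black-Box Predict-then-Optimize with Unpaired Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study black-box predict-then-optimize when each historical context reveals the deterministic reward of only one action, chosen by an unknown logging policy. Tan and Frazier proposed a nearest-neighbor loss for this problem, analyzed it for perfectly paired data, and left the unpaired case open. We determine the minimax regret of the unpaired problem up to a factor $n^{o(1)}$. The result covers every context dimension $d$, every smoothness $\beta$ of the baseline reward, every VC dimension, and every degree of misspecification. The context distribution is arbitrary, and neither the logging policy nor the effect of the action need be smooth. When the model class contains an optimal policy, the regret exponent is $\min\{1,\,2\beta/d,\,(\beta+1)/d\}$, although the baseline can be predicted only with exponent $\beta/d$. A differentiable loss, which we call the Certified Soft Regret, attains this rate. It charges a model only for regret that the data prove it has incurred. We also show that unpaired data can amplify a small misspecification polynomially, and we find the exact exponent of this amplification.

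## 1 Introduction

In predict-then-optimize, a reward model is fitted to historical data and then maximized to choose an action for each new context. The case for training it with a decision-focused loss is that deciding well should be easier than predicting well. This paper measures how much easier it is in the black-box setting of Tan and Frazier (2024). There, each record holds a context $w$, one binary action $x$, and the reward $y=f(x,w)$ of that action alone.

Write $f(x,w)=a(w)+x\,\delta(w)$. The best action depends on the sign of the *effect* $\delta$ and not on the *level* $a$. Tan and Frazier's Empirical Soft Regret (ESR) removes the level by comparing each record with its nearest neighbor that received the other action. Their guarantee assumes that the two contexts are identical, so that the level cancels exactly.

Consider instead an archive of runs of a deterministic simulator. Each scenario was run under one of two configurations, selected by an undocumented randomized rule, and no scenario appears twice. If the level is $\beta$-smooth in $d$ variables, then $n$ records predict it only to accuracy $n^{-\beta/d}$: a bump of that height fits in each of $2n$ cells, and half the cells are empty. These errors need not average out, because the selection rule may be correlated with them.

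Regret can nevertheless be much smaller than $n^{-\beta/d}$. A typical nearest neighbor is at distance $n^{-1/d}$, but the closest of the $n^2$ candidate pairs is at distance $n^{-2/d}$. A few records therefore reveal the sign of a very small effect with certainty, and a simple policy can be learned from a few correct signs. Our loss, the *Certified Soft Regret* (CSR), is

$$
L_k(\theta)=\frac1n\sum_{i:\,x_i=1}\frac{(|\Delta_i|-b_i)_+}{1+\exp\!\big(k\,\mathrm{sgn}(\Delta_i)\,(\hat f_\theta(1,w_i)-\hat f_\theta(0,w_i))\big)}. \tag{1}
$$

Here $\Delta_i$ is a matched estimate of $\delta(w_i)$, and $b_i$ is a computable bound on its error.

Suppose the model's policies have VC dimension $V$ and the best of them has regret at most $A$. Put $\alpha=\min\{\beta,1\}$. We prove that the minimax regret is, up to a factor $n^{o(1)}$,

$$
\rho_n(V,A)=A+\frac Vn+\Big(\frac{V^{\alpha}}{n^{\alpha+\beta}}\Big)^{1/d}+\Big(\frac{A^{\alpha}}{n^{\beta}}\Big)^{1/(d+\alpha)}. \tag{2}
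$$

The first two terms are present even with paired data. The last two are the price of the missing counterfactuals. For fixed $V$ and $A=0$, the third term is the square of the prediction error when $\beta\le1$. When $\beta\ge1$, it is the prediction error of a level with one more derivative. The hardest part of the proof shows that no learner can gain a second derivative.

We review related work in §2, set up the problem in §3, and construct the loss in §4. The theorems are in §5, and §6 discusses their limits. All proofs are in the appendix.

## 2 Related Work

| Area | Key Differences |
|---|---|
| Predict-then-optimize | All rewards observed vs. one reward per context |
| Policy learning | Known or estimable vs. arbitrary logging policy |
| Matching | Average match quality vs. the best matches |
| CATE estimation | Smooth effect vs. arbitrary effect with a simple sign |

*Table 1: How neighboring areas differ from this paper.*

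### 2.1 Predict-then-optimize

Elmachtoub and Grigas (2022) train models on the downstream decision loss. Hu, Kallus and Mao (2022) compare the regret rates of that approach and of plug-in estimation. Both observe the whole cost vector. Tan and Frazier (2024) introduced the model studied here, and the sigmoid form of (1) is theirs.

### 2.2 Policy Learning

Kitagawa and Tetenov (2018) and Athey and Wager (2021) bound the excess regret over a VC class by order $\sqrt{V/n}$, given known propensities or sufficiently accurate nuisance estimates. They allow noisy rewards, which we do not. We allow the logging policy and the effect to be arbitrary measurable functions, so neither can be estimated at a uniform rate.

### 2.3 Matching

Abadie and Imbens (2006) quantify the bias of nearest-neighbor matching, and Jin (2026) gives a recent analysis of inexact matching. Wu, Zeng and Wang (2020) learn treatment rules from matched differences. The linear program that we use for higher-order matching is a minimal formula in the sense of Davydov and Schaback (2018).

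### 2.4 CATE Estimation

Unusually close pairs were used by Robins et al. (2008), and by Shen et al. (2020) for variance estimation. The closest work to ours is Gao and Han (2020). They discard poor matches and obtain minimax rates for the conditional average treatment effect (CATE) that depend on $n^2$, including at zero noise. Their random-design result assumes a smooth effect and smoothness at most one. Kennedy et al. (2024) allow higher smoothness under conditions on the covariate distribution, and Liu and Neykov (2026) study global risks. These papers estimate a smooth effect. We treat regret over a possibly misspecified VC class, for all $\beta$ and all context distributions.

Our lower bound compares two priors, as in Robins et al. (2009). We also credit two ideas from 2026 work on variance estimation, which we cite from memory. Dobriban, Mukherjee, Robins and Wang correct close pairs with a coarser polynomial fit. Aronow and Lopatto prove lower bounds by randomizing a rough design density. We use no result from either.

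## 3 Model

The data are $n\ge3$ independent records $(y_i,x_i,w_i)$. The context $w_i$ has an unknown distribution $P$ on $[0,1]^d$. Given $w_i$, the action $x_i$ equals 1 with unknown probability $e(w_i)$ and equals 0 otherwise. The reward is

$$y_i=f(x_i,w_i)=a(w_i)+x_i\,\delta(w_i).$$

Records with $x_i=1$ are *treated* and the rest are *controls*. The tuple $(P,e,a,\delta)$ is an *instance*.

An optimal policy is $\pi^*=\mathbf 1\{\delta>0\}$. The regret of a policy $\pi$ is

$$r(\pi)=\mathbb E_w\big[\max_x f(x,w)-f(\pi(w),w)\big]=\mathbb E_w\big[|\delta(w)|\,\mathbf 1\{\pi(w)\ne\pi^*(w)\}\big].$$

A model $\hat f_\theta$ has predicted effect $\delta_\theta=\hat f_\theta(1,\cdot)-\hat f_\theta(0,\cdot)$ and policy $\pi_\theta=\mathbf 1\{\delta_\theta>0\}$. Let $\Pi=\{\pi_\theta:\theta\in\Theta\}$. The expected soft regret is

$$r_k(\theta)=\mathbb E_w\,\frac{|\delta(w)|}{1+\exp(k\,\mathrm{sgn}(\delta(w))\,\delta_\theta(w))},\qquad r_\infty(\theta)=r(\pi_\theta).$$

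We assume the usual measurability of suprema over $\Pi$. Throughout, $\ell=\lceil\beta\rceil-1$ and $|\cdot|$ is the Euclidean norm.

## 4 Methodology

Call $a$ *$\beta$-smooth* if for every $w$ there is a polynomial $T_w$ of degree at most $\ell$ with

$$|a(w')-T_w(w')|\le|w'-w|^\beta\quad\text{for all }w'\in[0,1]^d.$$

By Taylor's theorem, every $\beta$-Hölder function satisfies this after the rewards are rescaled.

Let $\Phi(w)\in\mathbb R^D$ list the monomials of degree at most $\ell$. To match a context $w$ to the controls, solve the linear program

$$
b(w)=\min\Big\{\sum_{j:\,x_j=0}|\gamma_j|\,|w_j-w|^\beta\ :\ \sum_{j:\,x_j=0}\gamma_j\Phi(w_j)=\Phi(w)\Big\}, \tag{3}
$$

with $b(w)=\infty$ if it is infeasible. For $\beta\le1$, putting all the weight on the nearest control is optimal. For larger $\beta$, there is a solution with at most $D$ nonzero weights. Adding controls can only decrease $b$.

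Set $\hat a(w)=\sum_j\gamma_jy_j$ for an optimal $\gamma$. The weights reproduce $T_w$, and $T_w(w)=a(w)$. Hence $|\hat a(w)-a(w)|\le b(w)$.

For a treated record, put $\Delta_i=y_i-\hat a(w_i)$ and $b_i=b(w_i)$. Its *certified gap* is $g_i=(|\Delta_i|-b_i)_+$, taken to be 0 when $b_i=\infty$. Since $|\Delta_i-\delta(w_i)|\le b_i$,

$$
(|\delta(w_i)|-2b_i)_+\le g_i\le|\delta(w_i)|,\qquad g_i>0\ \Rightarrow\ \mathrm{sgn}\,\Delta_i=\mathrm{sgn}\,\delta(w_i). \tag{4}
$$

This completes the definition of (1). Its hard version is

$$L_\infty(\theta)=\frac1n\sum_{i:\,x_i=1}g_i\,\mathbf 1\big\{\pi_\theta(w_i)\ne\mathbf 1\{\Delta_i>0\}\big\}.$$

The sigmoid is at least $1/2$ whenever this indicator equals 1, so $L_\infty\le2L_k$ for every $k>0$.

The gaps are computed once, before training, and do not depend on $P$, $e$, $V$ or $A$. Subtracting $b_i$ lets a large difference count even when the match is distant. A small difference counts only when the match is very good.

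## 5 Theory

We make three assumptions.

**Assumption 5.1.** For some $\eta\in(0,1/3]$, we have $\eta\le e(w)\le1-\eta$ for all $w$.

**Assumption 5.2.** The level $a$ is $\beta$-smooth. The effect $\delta$ is measurable, with $|\delta|\le1$.

**Assumption 5.3.** The class $\Pi$ has VC dimension at most $V$, where $1\le V\le n$.

The first theorem converts the training loss of any model into a bound on its regret. It therefore applies wherever gradient descent stops.

**Theorem 5.4.** *Under Assumptions 5.1–5.3, there is $C=C(d,\beta,\eta)$ such that, with probability at least $1-C/n$,*

$$r(\pi_\theta)\le C\,\rho_n\big(V\log^2n,\ L_k(\theta)\big)\qquad\text{for all }\theta\in\Theta\text{ and }k\in(0,\infty].$$

*If $\hat\theta$ minimizes $L_k$ to within a tolerance $t\ge0$, then*

$$\mathbb E\,r(\pi_{\hat\theta})\le C\,\rho_n\big(V\log^2n,\ \inf_\theta r_k(\theta)+t\big).$$

For $k=\infty$, the infimum is the best regret in $\Pi$. For finite $k$ it is no larger than that, provided the models can be multiplied by any positive constant and ties $\delta_\theta(w)=0$ have probability zero.

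The second theorem shows that every term of (2) is necessary. The learner may be randomized, may know $A$, and may output a policy outside $\Pi$.

**Theorem 5.5.** *Fix $d$, $\beta$, $\eta$ and $\zeta>0$. For all sufficiently large $n$ and every $V\in\{1,\dots,n\}$, there is a class $\Pi$ of VC dimension $V$ with the following property. For every $A\in[0,1]$ and every learner $\hat\pi$, some instance satisfying Assumptions 5.1 and 5.2 has*

$$\min_{\pi\in\Pi}r(\pi)\le A\qquad\text{and}\qquad\mathbb E\,r(\hat\pi)\ge n^{-\zeta}\rho_n(V,A).$$

*For $V=1$, the class consists of the two constant policies.*

Taking $A=0$ in the two theorems gives the following.

**Corollary 5.6.** *Let $\Pi$ be any fixed VC class containing both constant policies. Over instances that satisfy Assumptions 5.1 and 5.2 and have an optimal policy in $\Pi$, the minimax regret is*

$$n^{-\min\{1,\ 2\beta/d,\ (\beta+1)/d\}+o(1)}.$$

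Thus unpaired data attain the paired-data exponent 1 exactly when $\alpha+\beta\ge d$. For example, a Lipschitz level in two dimensions can be predicted only at rate $n^{-1/2}$, yet the regret is $n^{-1+o(1)}$.

The last term of (2) is a weighted geometric mean of $A$ and the prediction error $n^{-\beta/d}$. When $d>\alpha+\beta$, it rules out any bound of the form "$CA$ plus the well-specified rate". Indeed, at $A=n^{-(\alpha+\beta)/d}$ it exceeds both summands by a power of $n$.

Theorem 5.4 multiplies the best regret in the class by a constant. Some factor larger than one is unavoidable under these assumptions.

**Proposition 5.7.** *For every learner and all large $n$, there is an instance with $a=0$, satisfying Assumptions 5.1 and 5.2, on which a constant policy has regret at most $0.41$ and $\mathbb E\,r(\hat\pi)\ge0.49$.*

Finally, the upper bound extends to several actions when all of them have smooth rewards. Let $\hat a_x$ and $b_x$ be computed as in (3) from the records with action $x$.

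**Proposition 5.8.** *Suppose there are finitely many actions, each logged with probability at least $\eta$ at every context. Suppose each $f(x,\cdot)$ is $\beta$-smooth with values in $[0,1]$, and each family $\{\{\pi=x\}:\pi\in\Pi\}$ has VC dimension at most $V$. Then Theorem 5.4 holds for $k=\infty$ with the loss*

$$\frac1n\sum_{i=1}^n\big(y_i-\hat a_{\pi(w_i)}(w_i)-b_{\pi(w_i)}(w_i)\big)_+.$$

## 6 Conclusion and Future Work

We have determined the minimax regret exponents for black-box predict-then-optimize with unpaired data. Deciding is polynomially easier than predicting whenever $\beta<d$ and a fixed VC class contains an optimal policy. The gain is at most one derivative of the level, and the CSR loss attains it without estimating the logging policy.

The certificates rely on deterministic rewards and on a known smoothness bound. Noisy rewards, unknown smoothness and known logging policies each call for a separate analysis. We have not closed the $n^{o(1)}$ gap between the bounds. The loss is nonconvex, as ESR is, and we have not evaluated it experimentally.

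## A Proofs

### A.1 Proof of Theorem 5.4

In this subsection, positive constants $c,C$ depend only on $d,\beta,\eta$ and may change from line to line. Put $v=V\log n/n$. We use three published facts.

- **(F1)** Any $s\ge d$ real polynomials in $d$ variables, of degree at most $q$ with $q\ge1$, realize at most $(50qs/d)^d$ sign patterns (Matoušek, 2002, Theorem 6.2.1).
- **(F2)** A class of sets of VC dimension $V$ has an $\epsilon$-net for the distance $P(S\triangle S')$ of size at most $(C/\epsilon)^{V}$, for $0<\epsilon<1$ (Haussler, 1995).
- **(F3)** For such a class and $n$ independent draws with empirical measure $P_n$, with probability at least $1-n^{-2}$ every set satisfies $P(S)\le2P_n(S)+Cv$ (Boucheron et al., 2005, Theorem 5.1).

We first show that any distribution produces exceptionally good matches.

**Lemma A.1.** *Let $\mu$ be a probability measure on $[0,1]^d$, let $N\ge C$, and let $\lambda\in(0,1]$. Compute $b$ from $N$ controls drawn independently from $\mu$. With probability at least $1-2e^{-cN}$,*

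$$\mu\{w:\ b(w)\le CN^{-\beta/d}\lambda^\alpha\}\ge c\lambda^d.$$

*Proof.* Let $m=8D$. Divide the unit cube into $G=\lfloor(N/C_1)^{1/d}\rfloor^d$ cubes of side $R\le CN^{-1/d}$, where $C_1$ is a large constant. Give each cube $Q$ a total of $\lfloor2G\mu(Q)\rfloor$ *slots*, each carrying the measure $\mu(\cdot\mid Q)$.

There are at least $2G-G$ slots. Keep $G$ of them, with measures $\mu_1,\dots,\mu_G$. Then

$$\mu\ge\frac1{2G}\sum_{s=1}^G\mu_s. \tag{5}$$

We may therefore generate each control by selecting slot $s$ with probability $1/(2G)$ and drawing from $\mu_s$. With the remaining probability, we draw from the remainder of $\mu$.

Call a slot *full* if it is selected at least $m+1$ times. For large $C_1$, each slot is full with probability at least $3/4$. By the bounded-differences inequality, at least $G/2$ slots are full with probability at least $1-e^{-cN}$. Condition on such a selection. The draws remain independent.

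Fix a full slot $s$, with cube $Q$ and first draws $\tilde w_0,\dots,\tilde w_m$. Using the Moore–Penrose inverse, define the polynomial map

$$\gamma(w)=[\Phi(\tilde w_1)\ \cdots\ \Phi(\tilde w_m)]^+\,\Phi(w).$$

Let $\mathcal F$ be the set of $w\in Q$ such that $\sum_{j=1}^m\gamma_j(w)\Phi(\tilde w_j)=\Phi(w)$ and $|\gamma(w)|\le1$.

We claim that $\tilde w_0\in\mathcal F$ with probability at least $3/4$. Let $H$ be the orthogonal projection onto the column space of the matrix with rows $\Phi(\tilde w_0),\dots,\Phi(\tilde w_m)$. If $H_{00}\le1/2$, then

$$\Phi(\tilde w_0)=\sum_{j\ge1}\frac{H_{0j}}{1-H_{00}}\Phi(\tilde w_j),\qquad\sum_{j\ge1}\Big(\frac{H_{0j}}{1-H_{00}}\Big)^2=\frac{H_{00}}{1-H_{00}}\le1.$$

The Moore–Penrose solution has least norm, so $\tilde w_0\in\mathcal F$. Exchangeability gives $\mathbb EH_{00}\le D/(m+1)$, and Markov's inequality proves the claim.

Partition $\mathcal F$ by the integer parts of the coordinates of $\gamma(w)/\lambda$ and of $w/(\lambda R)$. These integer parts are determined by the signs of at most $C/\lambda$ polynomials of bounded degree. By (F1), there are at most $C_2\lambda^{-d}$ parts, however ill-conditioned the draws are.

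The parts of $\mu_s$-mass below $\lambda^d/(4C_2)$ have total mass at most $1/4$. The partition does not depend on $\tilde w_0$. So with probability at least $1/2$, the point $\tilde w_0$ lies in a part of mass at least $\lambda^d/(4C_2)$. In that case call the slot *successful*.

For $w$ in that part, put weight 1 on $\tilde w_0$ and weight $\gamma_j(w)-\gamma_j(\tilde w_0)$ on $\tilde w_j$. These weights are feasible in (3), and they give

$$b(w)\le(\sqrt d\,\lambda R)^\beta+m\lambda(\sqrt d\,R)^\beta\le CN^{-\beta/d}\lambda^\alpha.$$

By Hoeffding's inequality, at least $G/8$ slots are successful with probability at least $1-e^{-cN}$. Now apply (5). ∎

Next we make this uniform over sets. Define

$$z(S,u)=\frac1n\#\{i:\ x_i=1,\ w_i\in S,\ b_i\le u\},\qquad\Psi(p,u)=\min\big\{p,\ (p^{\alpha+\beta}n^\beta u^d)^{1/\alpha}\big\}.$$

**Lemma A.2.** *Let $\mathcal S$ be a fixed class of sets of VC dimension at most $CV$. With probability at least $1-C/n$,*

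$$\Psi(P(S),u)\le C\,(z(S,u)+v)\qquad\text{for all }S\in\mathcal S,\ u\in[1/(2n),1].$$

*Proof.* Halving either argument changes $\Psi$ by at most a constant factor, and $z$ increases in $u$. It therefore suffices to treat the $O(\log n)$ dyadic values of $u$ in $[1/(4n),1]$. Let $b^\circ\ge b$ be computed from the first $\lfloor n/2\rfloor$ records only.

Fix $u$ and a set $S$ with $p=P(S)\ge C_3v$, where $C_3$ is large. The law of $(w,x)$ dominates the measure $\eta P(\cdot\cap S)$ placed on $x=0$. We can thus mark each record with probability $\eta p$ so that the marked records are controls with independent contexts from $P(\cdot\mid S)$. With probability at least $1-e^{-cnp}$, the first half contains $N=\lfloor\eta np/6\rfloor$ of them.

Apply Lemma A.1 with $\lambda=\min\{1,(uN^{\beta/d}/C)^{1/\alpha}\}$. With probability at least $1-3e^{-cnp}$,

$$P(S\cap\{b^\circ\le u\})\ge c\,\Psi(p,u).$$

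By (F2), $\mathcal S$ has a $(1/n)$-net of size at most $e^{CV\log n}$. For large $C_3$, a union bound gives the last display for all dyadic $u$ and all net elements of mass at least $C_3v$, with probability at least $1-1/n$. On this event, every $S\in\mathcal S$ satisfies

$$\Psi(P(S),u)\le C\,P(S\cap\{b^\circ\le u\})+Cv.$$

If $P(S)\ge2C_3v$, this follows by passing to the nearest net element. Otherwise it follows from $\Psi(p,u)\le p$.

Now condition on the first half. For each $u$, the sets $\{x=1,\ w\in S,\ b^\circ(w)\le u\}$ form a class of VC dimension at most $CV$. Each has probability at least $\eta P(S\cap\{b^\circ\le u\})$. Applying (F3) to the second half, for each dyadic $u$, finishes the proof. ∎

*Proof of the theorem.* Define

$$S_{\theta,u}=\{w:\ \pi_\theta(w)\ne\pi^*(w),\ |\delta(w)|>u\}.$$

These sets are intersections of members of a VC class with members of a chain, so their VC dimension is at most $CV$. Work on the event of Lemma A.2 for this class.

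Fix $\theta$. Write $L=L_\infty(\theta)$, $p(u)=P(S_{\theta,u})$ and $z(u)=z(S_{\theta,u},u/2)$. Then $r(\pi_\theta)=\int_0^1p(u)\,du$. By (4),

$$\int_0^1z(u)\,du=\frac1n\sum_{i:\,x_i=1}(|\delta(w_i)|-2b_i)_+\,\mathbf 1\{\pi_\theta(w_i)\ne\pi^*(w_i)\}\le L.$$

For $u\ge1/n$, Lemma A.2 gives

$$p(u)\le C(z(u)+v)+C\Big(\frac{z(u)^\alpha}{n^\beta u^d}\Big)^{\frac1{\alpha+\beta}}+C\Big(\frac{v^\alpha}{n^\beta u^d}\Big)^{\frac1{\alpha+\beta}}. \tag{6}$$

Set

$$u_0=\max\big\{1/n,\ (v^\alpha n^{-\beta})^{1/d},\ (L^\alpha n^{-\beta})^{1/(d+\alpha)}\big\}.$$

We may assume $u_0<1$, since $r\le1$. The interval $[0,u_0]$ contributes at most $u_0$ to the regret. We integrate the three terms of (6) over $[u_0,1]$.

The first term contributes at most $C(L+v)$.

By Hölder's inequality, the second contributes at most

$$CL^{\frac\alpha{\alpha+\beta}}\Big(\frac1n\int_{u_0}^1u^{-d/\beta}\,du\Big)^{\frac\beta{\alpha+\beta}}.$$

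If $d>\beta$, this is at most $C(L^\alpha n^{-\beta}u_0^{\beta-d})^{1/(\alpha+\beta)}\le Cu_0$. If $d\le\beta$, the integral is at most $\log n$, and the contribution is at most $C(L+v)$.

The third contributes

$$C(v^\alpha n^{-\beta})^{\frac1{\alpha+\beta}}\int_{u_0}^1u^{-d/(\alpha+\beta)}\,du.$$

If $d>\alpha+\beta$, this is at most $Cu_0$. Otherwise it is at most $Cv\log n$, because $1/n\le v$.

Hence $r(\pi_\theta)\le C(u_0+L+v\log n)\le C\rho_n(V\log^2n,L)$. The first assertion follows from $L\le2L_k(\theta)$.

For the second, (4) gives $\mathbb EL_k(\theta)\le r_k(\theta)$ for each fixed $\theta$. Thus $\mathbb EL_k(\hat\theta)\le\inf_\theta r_k(\theta)+t$. The function $\rho_n$ is increasing and concave in its second argument, so Jensen's inequality applies. The exceptional event adds at most $C/n$. ∎

### A.2 Proof of Theorem 5.5

We first construct priors that a bounded number $K$ of records cannot distinguish. We then tile the cube with small copies of them. Fix $\zeta\in(0,1)$ and $K=\lceil2/\zeta\rceil$. Constants may now depend on $\zeta$, except for those implicit in exponents written $O(\zeta)$.

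Let $B$ be the ball of radius $1/2$ about the origin, and let $Z=B\times\{0,1\}$. Let $\|a\|_\beta$ be the largest $(\beta-\ell)$-Hölder constant among the order-$\ell$ derivatives of $a$. A *local instance* consists of:

- a law for $(w,x)$ on $Z$, with logging probabilities in $[1/3,2/3]$;
- a smooth level $a$, compactly supported in $(-1,1)^d$, with $\|a\|_\beta\le1$;
- a constant effect.

Write $Q$ for its law of $(w,x,y)$. For a finite signed measure $\nu$ on local instances, put $M(\nu)=\int Q^{\otimes K}\,d\nu$.

We use the polarization identity, valid for functions or measures $q_1,\dots,q_K$:

$$
\mathrm{sym}(q_1\otimes\cdots\otimes q_K)=\frac1{K!}\sum_{\emptyset\ne I\subseteq\{1,\dots,K\}}(-1)^{K-|I|}\,|I|^K\Big(\frac1{|I|}\sum_{i\in I}q_i\Big)^{\otimes K}. \tag{7}
$$

Here $\mathrm{sym}$ averages over permutations of the $K$ coordinates.

**Lemma A.3.** *For all sufficiently small $t>0$, there are priors $\nu_+$ and $\nu_-$ on local instances, with effects $+\tau$ and $-\tau$ respectively, such that*

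$$\tau=t^{\alpha/d+\zeta},\qquad\mathrm{TV}(M(\nu_+),M(\nu_-))\le t.$$

*Proof for $\beta\le1$.* Let the context be uniform on $\lceil4K^2/t\rceil$ points of $B$ that are $ct^{1/d}$-separated. Let $\varphi(y)\propto e^{-|y|/(2\tau)}$ be a Laplace density.

For effect $s\in\{\tau,-\tau\}$, draw the level at each point independently from the density $(\varphi(a)+\varphi(a+s))/2$. Give that point the logging probability

$$\frac{\varphi(a+s)}{\varphi(a)+\varphi(a+s)}\in[1/3,2/3].$$

Under either sign, one record at that point has a fair action and an independent reward with density $\varphi$. The two laws of $K$ records therefore agree unless a context repeats, which has probability at most $t/4$.

Condition each prior on all its levels being at most $C\tau\log(1/t)$ in absolute value. For large $C$, this changes each prior by at most $t/4$ in total variation. Interpolate the levels by disjoint smooth bumps of width $ct^{1/d}$. The result has $\|a\|_\beta\le Ct^\zeta\log(1/t)\le1$. ∎

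*Proof for $\beta>1$.* The level will be a random polynomial. Reversing the sign of the effect amounts to shifting that polynomial by one that interpolates the actions. This shift depends on the sample, so a prior cannot make it directly. We will reproduce it by randomizing the law of $(w,x)$. Asymptotic notation refers to $t\to0$.

**Step 1: interpolating the actions.** Let $a_\xi$ be the polynomial of degree at most $K-1$ with coefficient vector $\xi$. Give $Z^K$ the uniform probability measure, and write its elements as $z=((w_i,x_i))_{i\le K}$.

Choose a smooth $\psi$ supported in $\{1/2\le|u|\le2\}$ with $\sum_{l\ge0}\psi(2^lu)=1$ for $0<|u|\le1$. Put $U_l(u)=\psi(2^lu)\,u/|u|^2$. Choose an integer $\Lambda$ with $2^{-\Lambda}\asymp t^{1/d+\zeta/4}$. Define the coefficient vector $\Gamma(z)$ by

$$
a_{\Gamma(z)}(w)=\sum_{i=1}^Kx_i\sum_{\substack{(l_j)_{j\ne i}\\ \sum_jl_j\le\Lambda}}\ \prod_{j\ne i}\big\langle w-w_j,\ U_{l_j}(w_i-w_j)\big\rangle. \tag{8}
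$$

It is symmetric in the $K$ records.

Call $z$ *good* if $\prod_{j\ne i}|w_i-w_j|\ge2^{K-\Lambda}$ for every $i$. A nonzero product in (8) requires $2^{l_j}|w_i-w_j|\le2$ for all $j\ne i$. So for good $z$, the restriction $\sum_jl_j\le\Lambda$ removes nothing, and the inner sum equals

$$\prod_{j\ne i}\frac{\langle w-w_j,\ w_i-w_j\rangle}{|w_i-w_j|^2}.$$

This is 1 at $w_i$ and 0 at every other $w_j$. Hence

$$a_{\Gamma(z)}(w_i)=x_i\quad\text{for all }i,\text{ whenever }z\text{ is good}. \tag{9}$$

Given $w_i$, the variables $|w_i-w_j|^{-1}$ are independent and have bounded moments of every order $d'<d$. Choose such a $d'$ with $d'(1/d+\zeta/4)>1$. By Markov's inequality, the tuples that are not good have measure at most $C2^{-\Lambda d'}=o(t)$.

**Step 2: expanding the likelihood ratio.** Regard $Z$ as a subset of the group $(\mathbb R/5\mathbb Z)^d\times\mathbb Z_2$. For a function on the $K$-th power of this group, let $\|\cdot\|_*$ be the sum of the absolute values of its Fourier coefficients. This norm is submultiplicative. For vector-valued functions, sum it over coordinates.

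The function $x$ has bounded norm, and so do the coordinates of $w$ once extended smoothly from $B$. We have $U_l(u)=2^lU_0(2^lu)$, and the Fourier transform of $U_0$ decays rapidly. So the periodization of $U_l$ has norm at most

$$C2^l\sum_{j\in\mathbb Z^d}2^{-ld}(1+2^{-l}|j|)^{-d-1}\le C2^l.$$

It follows from (8) that $\|\Gamma\|_*\le C\Lambda^K2^\Lambda$.

Set $\tau_1=t^{1/d+3\zeta/4}$ and $\Xi=\log(1/t)$. Let $\phi$ be the standard Gaussian density on coefficient vectors. For $\|\xi\|_\infty\le\Xi$, define

$$E_\xi(z)=\frac{\phi(\xi-2\tau_1\Gamma(z))}{\phi(\xi)}=\exp\big(2\tau_1\langle\xi,\Gamma(z)\rangle-2\tau_1^2|\Gamma(z)|^2\big).$$

Expand the exponential and bound each coordinate of $\xi$ by $\Xi$. This shows that the Fourier coefficients of $E_\xi-1$ are dominated by a single sequence, independent of $\xi$, whose sum is at most

$$\exp\big(2\tau_1\Xi\|\Gamma\|_*+2\tau_1^2\|\Gamma\|_*^2\big)-1=o(t^{\zeta/4}).$$

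Let $J=\lceil4/\zeta\rceil$. Fix $\iota>0$ with $(1-\iota)^J\ge2^{-1/2}$ and $(1+\iota)^J\le2^{1/2}$. Call a function $Z\to[1-\iota,1+\iota]$ a *multiplier*. Averages of multipliers are multipliers.

A character of the $K$-th power of the group has the form $\chi_1\otimes\cdots\otimes\chi_K$. Each $\chi_i$ is a complex combination of the four multipliers $1\pm\iota\,\mathrm{Re}\,\chi_i$ and $1\pm\iota\,\mathrm{Im}\,\chi_i$, with coefficients of modulus $1/(2\iota)$. Since $E_\xi-1$ is real and symmetric, we may symmetrize its Fourier series, apply (7), and take real parts. This yields

$$E_\xi-1=\sum_js_j(\xi)\,\kappa_j\,q_j^{\otimes K},\qquad|s_j(\xi)|\le1,\quad\kappa_j\ge0,\quad\sum_j\kappa_j=o(t^{\zeta/4}). \tag{10}$$

The multipliers $q_j$ and the weights $\kappa_j$ do not depend on $\xi$.

**Step 3: making the weights nonnegative.** Put $H=\sum_j\kappa_jq_j^{\otimes K}$. For small $t$, we have $|E_\xi-1|\le H\le t^{\zeta/4}$. Using pointwise products, define

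$$F=\sum_{j=0}^JH^j,\qquad F_\xi=1+(H+E_\xi-1)\sum_{j=0}^{J-1}H^j.$$

Then $1\le F\le2$, and

$$|F_\xi-FE_\xi|=|E_\xi-1|\,H^J\le H^{J+1}=o(t). \tag{11}$$

By (10), $H+E_\xi-1=\sum_j(1+s_j(\xi))\kappa_jq_j^{\otimes K}$ has nonnegative coefficients. Also $q^{\otimes K}\cdot\tilde q^{\otimes K}=(q\tilde q)^{\otimes K}$. So both $F$ and $F_\xi$ are nonnegative combinations of functions $q^{\otimes K}$, where each $q$ is a product of at most $J$ multipliers.

Such a $q$ takes values in $[2^{-1/2},2^{1/2}]$. Its normalization $q/\int q$ is therefore a law for $(w,x)$ with logging probabilities in $[1/3,2/3]$.

**Step 4: the priors.** Define a finite measure $\tilde\nu_+$ as follows. The effect is $\tau_1$. The level is $a_\xi$, where $\xi$ has density $\phi$ restricted to $\|\xi\|_\infty\le\Xi$. For each term $\kappa q^{\otimes K}$ of $F$, the law $q/\int q$ receives weight $\kappa(\int q)^K$. Define $\tilde\nu_-$ in the same way, with effect $-\tau_1$ and with $F_\xi$ in place of $F$.

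The resulting densities of $(z,\xi)$ are $F(z)\phi(\xi)$ and $F_\xi(z)\phi(\xi)$, restricted to $\|\xi\|_\infty\le\Xi$. By (11) and the Gaussian tail bound, they are within $o(t)$ in $L^1$ of the unrestricted densities

$$F(z)\phi(\xi)\qquad\text{and}\qquad F(z)\,\phi(\xi-2\tau_1\Gamma(z)).$$

The substitution $\xi=\xi'+2\tau_1\Gamma(z)$ turns the second density into the first. For good $z$, (9) shows that it also preserves the rewards:

$$a_\xi(w_i)-\tau_1x_i=a_{\xi'}(w_i)+\tau_1x_i.$$

Therefore $M(\tilde\nu_+)-M(\tilde\nu_-)$ has total variation norm $o(t)$. Both masses are at least $1-o(1)$, so the same holds after normalization.

Finally, multiply each level by a fixed smooth cutoff that equals 1 on $B$ and is supported in $(-1,1)^d$. Multiply all rewards by $t^{\zeta/4}$. The effects become $\pm t^{1/d+\zeta}$, and $\|a\|_\beta\le Ct^{\zeta/4}\Xi\le1$. ∎

The next lemma removes the remaining discrepancy by allowing a few local instances to have the opposite sign.

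**Lemma A.4.** *With $t$ and $\tau$ as in Lemma A.3, there are priors $\mu_\pm$ on local instances with effects in $\{\tau,-\tau\}$ such that*

$$M(\mu_+)=M(\mu_-),\qquad\mu_\pm(\text{effect}=\mp\tau)\le C_4t.$$

*Proof.* The Jordan decomposition gives

$$M(\nu_+)-M(\nu_-)=h_+M(\nu_+)-h_-M(\nu_-),$$

where $h_\pm$ are symmetric functions with values in $[0,1]$, and each part has mass at most $t$. Write $[o]$ for the point mass at a record $o$. By symmetry,

$$h_\pm M(\nu_\pm)=\iint h_\pm(o_1,\dots,o_K)\ \mathrm{sym}([o_1]\otimes\cdots\otimes[o_K])\ dQ^{\otimes K}\,d\nu_\pm.$$

Fix a local instance and records $o_i=(w_i,x_i,y_i)$ drawn from it. Let $Q_i'$ and $Q_i''$ keep its level and effect, fix the context at $w_i$, and choose action $x_i$ with probability $2/3$ and $1/3$ respectively. Then $[o_i]=2Q_i'-Q_i''$.

Any average of these laws is again the law of a local instance. By (7), $\mathrm{sym}([o_1]\otimes\cdots\otimes[o_K])$ is thus a signed combination of $K$-th powers of such laws, with absolute coefficients summing to at most $C$.

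Integrating gives a signed measure $\omega=\omega^+-\omega^-$, of norm at most $C_4t$, with $M(\omega)=M(\nu_+)-M(\nu_-)$. The positive measures $\nu_++\omega^-$ and $\nu_-+\omega^+$ have the same image under $M$. They therefore have the same mass, which is at least 1. Normalize them. ∎

*Proof of the theorem.* Divide $[0,1]^d$ into $G=\lceil n^{(1+\zeta)/d}\rceil^d$ cubes of side $2h$. Group them into $V$ nonempty regions of at most $2G/V$ cubes each. Let $\Pi$ consist of the policies that are constant on each region. Its VC dimension is $V$.

Given one local instance for each cube, form a global instance as follows. Give each cube probability $1/G$, map $(-1,1)^d$ onto its interior, and multiply its rewards by $c_0h^\beta$. The rescaled levels vanish near the cube boundaries, so their sum has $\|a\|_\beta\le2c_0$. For a small constant $c_0\le1$, Assumptions 5.1 and 5.2 hold.

With local effects $\pm\tau$, the global effect has magnitude

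$$\varepsilon=c_0h^\beta\,t^{\alpha/d+\zeta}.$$

Draw $n+1$ records and use the last context as the test context. The expected regret is $\varepsilon$ times the probability that $\hat\pi(w_{n+1})\ne\pi^*(w_{n+1})$.

The cube labels of these records are independent of the local instances. The probability that some cube receives more than $K$ records is at most $G((n+1)/G)^{K+1}=o(1)$. We now treat the four terms of (2).

*First term.* Take $a=0$ and $e=1/2$. Let $P$ be uniform on $2n$ points, with independent fair effects $\pm A$. Every policy has regret at most $A$. The test point is unseen with probability at least $1/2$, so the average regret is at least $A/4$.

*Second term.* Take $a=0$ and $e=1/2$. In each region, place an atom of mass $1/(2n)$ with an independent fair effect $\pm1$. Put the remaining mass at a point with effect 0. Then $\Pi$ contains an optimal policy. Each atom is unseen with probability at least $1/2$, so the average regret is at least $V/(8n)$.

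*Third term.* Apply Lemma A.3 with $t=c_1V/G$, where $c_1\le1/4$ is small. Give each region an independent fair sign. Draw the local instances of its cubes independently from the corresponding $\nu_\pm$. Then $\Pi$ contains an optimal policy.

Condition on cube labels with at most $K$ records per cube, and on the signs of all regions except the one containing $w_{n+1}$. The two values of the remaining sign give laws for the $n+1$ records at total variation distance at most $(2G/V)t\le1/2$. The learner therefore errs with probability at least $1/4$. For large $n$, its average regret is at least

$$\varepsilon/5\ \ge\ c\,n^{-O(\zeta)}\big(V^\alpha/n^{\alpha+\beta}\big)^{1/d}.$$

*Fourth term.* Put $T=(A/h^\beta)^{d/(d+\alpha)}$, so that $A=h^\beta T^{1+\alpha/d}$. The fourth term is at most $Cn^{O(\zeta)}h^\beta T^{\alpha/d}$. If $T\ge1$, then $h^\beta T^{\alpha/d}\le A$. If $T\le1/n$, then $h^\beta T^{\alpha/d}\le n^{-(\alpha+\beta)/d}$. Both cases are covered above, so assume $1/n<T<1$.

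Apply Lemma A.4 with $t=c_2T$, where $c_2$ is small and $C_4c_2\le1/10$. Draw one fair sign $s$, and draw all local instances independently from $\mu_s$.

The constant policy suggested by $s$ has average regret at most

$$C_4t\varepsilon\le C_4c_2h^\beta T^{1+\alpha/d}\le A/10.$$

By Markov's inequality, $\min_{\pi\in\Pi}r(\pi)\le A$ with probability at least $9/10$.

When no cube has more than $K$ records, the $n+1$ records are independent of $s$. The learner's decision at $w_{n+1}$ therefore disagrees with $s$ with probability at least $1/2-o(1)$. The effect there has sign $s$ except with probability $C_4t\le1/10$.

So for large $n$, with probability at least $1/4$, the learner errs and the instance satisfies $\min_{\pi\in\Pi}r(\pi)\le A$. Some such instance has expected regret at least

$$\varepsilon/4\ \ge\ c\,n^{-\zeta}h^\beta T^{\alpha/d}.$$

The largest of the four bounds is at least $c\,n^{-O(\zeta)}\rho_n(V,A)$, uniformly in $V$ and $A$. Since $\zeta$ was arbitrary, the theorem follows. ∎

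### A.3 Proof of Proposition 5.7

Let $P$ be uniform on $n^3$ points, and draw a fair sign $s$. Independently at each point, let $(\delta,e)=(s,5/12)$ with probability $3/5$, and let $(\delta,e)=(-s,5/8)$ otherwise.

Whatever the value of $s$, one record has $(x,y)=(1,1)$, $(1,-1)$ or $(0,0)$ with probabilities $1/4$, $1/4$ and $1/2$. The $n$ training contexts and the test context are distinct with probability $1-o(1)$. Every learner therefore has average regret at least $1/2-o(1)$.

By the law of large numbers, the constant policy suggested by $s$ has regret at most $0.41$ with probability $1-o(1)$. Restricting to these instances proves the claim. ∎

### A.4 Proof of Proposition 5.8

We have $f(x,w)\le\hat a_x(w)+b_x(w)\le f(x,w)+2b_x(w)$. By the first inequality, the $i$-th summand of the loss is at most the regret of $\pi$ at $w_i$. So the expected loss is at most $r(\pi)$.

Fix an optimal policy $\pi^*$ and two distinct actions $x^*,x$. By the second inequality, a record with $x_i=x^*$ and $\pi(w_i)=x$ contributes at least

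$$\big(f(x^*,w_i)-f(x,w_i)-2b_x(w_i)\big)_+.$$

Apply Lemma A.2, with $x^*$ as the treatment and $x$ as the control, to the sets

$$\{w:\ \pi^*(w)=x^*,\ \pi(w)=x,\ f(x^*,w)-f(x,w)>u\}.$$

Its proof used only that these two actions each have probability at least $\eta$. Integrating (6) as before bounds the regret incurred on $\{\pi^*=x^*,\ \pi=x\}$. Sum over the at most $\eta^{-2}$ ordered pairs of actions, and apply Jensen's inequality as in §A.1. ∎
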